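# Sharp Structure-Agnostic Double Robustness for Quantile and Other Non-Affine Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a linear functional of a generalized regression $\gamma$ from two black-box estimates. For non-affine scores, Jin and Syrgkanis (2025) proved that the minimax error contains the square of the error in $\gamma$, however accurate the Riesz representer $\alpha$ is. We ask whether this term belongs to the estimand or to the choice of $\alpha$ as the second black box. For quantile, expectile and Huber regression, it belongs to $\alpha$. We introduce a function-valued nuisance, the *secant representer* $\beta$. It is variation independent of $\gamma$, and with it the minimax rate is exactly $\epsilon_\gamma\epsilon_\beta+n^{-1/2}$. It solves a well-posed linear equation in which $\gamma$ does not appear, so it can be learned without estimating $\gamma$. In particular, when $\beta$ follows a linear working model, average conditional quantile effects can be estimated at the root-$n$ rate from an inconsistent quantile regression. For treatment contrasts we also prove that this choice of nuisance is forced. As a consequence, no finite-dimensional variation independent nuisance gives double robustness for quantiles, and none of any dimension does so for log odds.

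## 1 Introduction

Suppose we observe $n$ independent training pairs $(Z,Y)\sim P$ and $n$ independent target covariates $Z\sim Q$. A score $\rho(y,s)$, nondecreasing in $s$, defines a regression $\gamma$ by
$$R(z,\gamma(z))=0,\qquad R(z,s):=\mathbb E_P[\rho(Y,s)\mid Z=z].$$
The parameter of interest is
$$\chi=\mathbb E_Q[m(Z,\gamma)]=\mathbb E_P[\nu(Z)\gamma(Z)],$$
where $m(z,\cdot)$ is linear and $\nu$ is its unknown Riesz weight.

**Example 1.1 (Average conditional quantile effect).** Let $Z=(X,D)$, with binary treatment $D$ and propensity $\pi(x)$. Take
$$\rho(y,s)=\mathbf 1\{y\le s\}-\tau,\qquad m(z,\gamma)=\gamma(x,1)-\gamma(x,0).$$
Then $\gamma$ is the conditional $\tau$-quantile and $\nu=d/\pi-(1-d)/(1-\pi)$. The target sample consists of draws of $X$.

**Example 1.2 (Expected quantile derivative).** Keep this score, let $Z=X$ and $Q=P_Z$, and take $m(x,\gamma)=w(x)\,\partial_{x_1}\gamma(x)$.

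**Example 1.3 (Log-odds difference).** In Example 1.1, let $Y$ be binary and take $\rho(y,s)=\Lambda(s)-y$, with $\Lambda$ the logistic function.

Debiased machine learning corrects a plug-in estimate of $\chi$ using the representer $\alpha(z)=\nu(z)/\partial_sR(z,\gamma(z))$, up to a sign convention. Let $\epsilon_\gamma$ and $\epsilon_\alpha$ be the $L^2$ errors of the two estimates. For affine scores the bias is of order $\epsilon_\gamma\epsilon_\alpha$. For the examples above it is of order $\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma^2$ (Chernozhukov et al., 2021; Leqi and Kennedy, 2021; van der Laan et al., 2025).

Jin and Syrgkanis (2025) proved that both rates are optimal in the structure-agnostic framework of Balakrishnan et al. (2023). Their two instances of the slower rate are the quantile derivative and the log-odds difference. They interpret the result as ruling out pure double robustness outside the mixed-bias class.

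Their theorem fixes the second black box to be $\alpha$, but nothing in the estimand singles out $\alpha$. We therefore ask:

> *Is there another nuisance, variation independent of $\gamma$, for which the optimal rate is a pure product?*

Variation independence is essential to the question. Without it, one could include $\gamma$ in the second nuisance.

**Contributions and main message.** Fix a bounded window $I$ that contains the values of $\gamma$, and rescale so that $I=[0,1]$. We replace the tangent slope in $\alpha$ by a secant slope:
$$u(z,s):=\frac{R(z,s)}{s-\gamma(z)},\qquad \beta(z,s):=\frac{\nu(z)}{u(z,s)},\qquad s\in I. \tag{1}$$

- For quantile, expectile and Huber scores, $\beta$ is variation independent of $\gamma$, and the minimax rate is $\epsilon_\gamma\epsilon_\beta+n^{-1/2}$.
- The nuisance $\beta$ can be learned over general function classes with no estimate of $\gamma$. Root-$n$ estimation then no longer requires $\epsilon_\gamma=O(n^{-1/4})$.
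- For treatment contrasts, every doubly robust nuisance must encode $\beta$.

The answer is thus positive for Examples 1.1 and 1.2, and negative for Example 1.3.

That double robustness can depend on the parametrization is known from odds-ratio and relative-risk models (Chen, 2007; Richardson et al., 2017). Robins and Rotnitzky (2001) and Ying (2024) give criteria for a given parametrization. Chernozhukov et al. (2022) show that double robustness amounts to the expected orthogonal moment being affine in the first step. Definition (1) achieves this for a non-affine score.

Rotnitzky et al. (2021) prove that a regression nuisance in their mixed-bias class is a ratio of conditional means, which a quantile is not. They leave open which other parameters are rate doubly robust. Escanciano and Gazzei (2026) debias functionals of a whole conditional distribution, with exact cancellation for moments that are affine in it. Gu et al. (2026) and Liu et al. (2026) improve on first-order debiasing for functionals of mean regressions. Kallus et al. (2024) and Zhang et al. (2026) treat unconditional quantile effects, whose estimating equation is affine in its regression nuisance. To our knowledge, no earlier estimator of an averaged conditional quantile has a pure product bias in variation independent nuisances.

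**Technical contributions.** The slope $u$ is a familiar mean-value quantity. Angrist et al. (2006) use it to interpret misspecified quantile regression. What is new here is that $\nu/u$ is a free parameter of the model, that it is identified stably without $\gamma$, and that it is necessary. Our stability proof is an energy estimate in the style of Friedrichs (1958), and our learner borrows the pairwise comparisons of Baraud et al. (2017). The lower bounds use the random-cell priors of Robins and Ritov (1997) and Robins et al. (2009).

### 1.1 Notation

A prime denotes $\partial_s$, and $\|\cdot\|$ is the $L^2(P_Z)$ norm. For a function $g(z,s)$ and $2\le p\le\infty$, put
$$\|g\|_{2,p}:=\big(\mathbb E\,\|g(Z,\cdot)\|_{L^p(I)}^2\big)^{1/2},\qquad \bar g(z):=\int_I g(z,s)\,ds .$$
The space $W^{r,\infty}$ consists of the functions on $I$ with $r$ bounded weak derivatives. The empirical measures of the two samples are $\mathbb P_n$ and $\mathbb Q_n$.

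Fix $\xi\in(0,1/2)$. For a class $\mathcal C$ of pairs $(P,Q)$, let $\mathfrak M(\mathcal C)$ be the infimum over estimators of the worst $(1-\xi)$-quantile of $|\hat\chi-\chi|$ on $\mathcal C$. Constants in $\lesssim$ and $\asymp$ depend only on $\xi$, the score and the constants in the assumptions.

## 2 Overview of our contributions

### 2.1 The main results in brief

**Theorem 2.1 (Informal).** *For quantile, expectile and Huber regression, black boxes for $\gamma$ and $\beta$ give the minimax rate $\epsilon_\gamma\epsilon_\beta+n^{-1/2}$, even though knowing $\beta$ exactly leaves $\gamma$ locally unrestricted. If $\beta$ lies in a finite class $\mathcal B$, it can be learned with squared error of order $\log|\mathcal B|/n$, whatever $\gamma$ is.*

The formal statements, including the norms in which the errors are measured, are Theorems 4.2 and 6.1 and Proposition 5.2.

### 2.2 The main technical idea

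Definition (1) involves $\gamma$, so one might suspect that it only moves the error of $\hat\gamma$ into the second black box. However, (1) says that $\beta R=\nu\cdot(s-\gamma)$, and differentiating in $s$ removes $\gamma$:
$$(\beta R)'=\nu. \tag{2}$$
This equation is linear in $\beta$, and its weak form consists of expectations of observed quantities.

The other solutions of (2) have the form $\beta+k(z)/R$. They have a pole at the unknown root of $R$, and excluding such a pole looks like an unstable operation. It is in fact stable. Because $R$ increases from a negative value to a positive one, the operator $b\mapsto(bR)'$ is coercive in $L^2$ with no boundary condition.

## 3 Double robustness of secant debiasing: the quantile case

Consider Example 1.1 with $X$ uniform on $[0,1]^K$, $Y\in[-1,2]$ and $\pi$ bounded away from $0$ and $1$. If $F(s\mid z)$ is the conditional distribution function, then $R=F-\tau$. Since $\mathbb E[\nu(Z)]=0$, definition (1) gives
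$$\chi=\mathbb E\big[\beta(Z,s)\,(\tau-\mathbf 1\{Y\le s\})\big]\qquad\text{for every fixed }s\in I.$$
This is the counterpart of inverse propensity weighting for an average of conditional quantiles.

Put $k=\min(\tau,1-\tau)/4$. In this section we specify $F$ on $I$ only. The mass $F(0\mid z)$ is spread uniformly over $[-1,0)$, and the mass $1-F(1\mid z)$ over $(1,2]$.

**Proposition 3.1 (The two nuisances vary freely).** *Let $\gamma$ be any measurable function with values in $(0,1)$. Let $u$ be measurable and Lipschitz in $s$, with $|u-k|\le k/4$ and $|u'|\le k/4$. Then*
$$F(s\mid z)=\tau+(s-\gamma(z))\,u(z,s)$$
*defines a conditional law with quantile $\gamma$ and secant representer $\nu/u$.*

*Proof.* On $I$ we have $F'=u+(s-\gamma)u'\in[k/2,3k/2]$ and $|F-\tau|\le 5k/4<\min(\tau,1-\tau)$. ∎

We now compare the two black boxes at a single anchor. Let $\hat\gamma$ take values in $[1/4,3/4]$, and let $\hat\alpha$ and $\hat\beta$ be the representers of the law with
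$$\hat F(s\mid z)=\tau+k\,(e^{s-\hat\gamma(z)}-1). \tag{3}$$

**Theorem 3.1 (Tangent versus secant).** *Let $n^{-1/2}\le\epsilon_\gamma\le1$ and $0\le\epsilon_\beta\le1$. Consider the laws that satisfy $\|\gamma-\hat\gamma\|\le\epsilon_\gamma$ and Assumption 4.1 below, with $c$ sufficiently small and $C$ sufficiently large.*

*(a) Over those with $\alpha=\hat\alpha$, the minimax risk is $\gtrsim\epsilon_\gamma^2$.*

*(b) Over those with $\|\beta-\hat\beta\|_{2,\infty}\le\epsilon_\beta$, it is $\asymp\epsilon_\gamma\epsilon_\beta+n^{-1/2}$.*

Part (a) is the phenomenon found by Jin and Syrgkanis and is included for comparison. The proof is in Appendix E.

## 4 General error rates of secant debiasing estimators

**Assumption 4.1.** For fixed constants $c,C>0$:

1. The map $s\mapsto\rho(y,s)$ is nondecreasing and right-continuous, and $|\rho|\le C$ on $I$.
2. Each $R(z,\cdot)$ is Lipschitz on $I$, with $c\le R'\le C$ almost everywhere and root $\gamma(z)\in[c,1-c]$.
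3. A fixed linear space $\mathcal H$ of bounded functions contains $\gamma$ and is dense in $L^2(P_Z)$. For $g\in\mathcal H$ we have $\mathbb E_Q[m(Z,g)]=\mathbb E_P[\nu g]$, where $|\nu|\le C$.

For quantiles this requires no smoothness of the conditional density. At the root we define $u(z,\gamma(z))=\limsup_{s\to\gamma(z)}u(z,s)$, and we put $\alpha(z)=\beta(z,\gamma(z))$. This is the usual $\alpha$ whenever the derivative exists. Note that $c\le u\le C$.

Let $\hat\gamma$ and $\hat\beta$ be fixed, or fitted on a separate sample. We always require that

- $\hat\gamma\in\mathcal H$ takes values in $[c,1-c]$ and satisfies $|m(\cdot,\hat\gamma)|\le C$;
- $\hat\beta$ is continuous in $s$ and bounded by a constant $B$.

For $0<h\le c$, let $\mathrm{Av}_h$ denote the average over $s\in[\hat\gamma(Z)-h,\hat\gamma(Z)+h]$. Let $\mathrm{Av}_0$ denote evaluation at $s=\hat\gamma(Z)$. Our estimator is
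$$\hat\chi_h=\mathbb Q_n\big[m(Z,\hat\gamma)\big]-\mathbb P_n\big[\mathrm{Av}_h\{\hat\beta(Z,s)\rho(Y,s)\}\big].$$

**Theorem 4.1 (Product bias and upper bound).** *Under Assumption 4.1, suppose that $\|\hat\gamma-\gamma\|\le\epsilon_\gamma\le1$ and $\|\hat\beta-\beta\|_{2,p}\le\epsilon_\beta$.*

*(a) The bias is exactly*
$$\mathbb E\hat\chi_h-\chi=\mathbb E\big[\mathrm{Av}_h\{u\,(\hat\beta-\beta)\,(\gamma-s)\}\big]. \tag{4}$$

*(b) Take $h=c\,\epsilon_\gamma$ if $p<\infty$, and $h=0$ if $p=\infty$. Then*
$$\big(\mathbb E(\hat\chi_h-\chi)^2\big)^{1/2}\lesssim\min\{\epsilon_\gamma^{1-1/p}\epsilon_\beta,\ \epsilon_\gamma\}+n^{-1/2}.$$

*(c) Let $p=\infty$ and let $\hat\beta$ be $B$-Lipschitz in $s$. Suppose that $\epsilon_\gamma$, $\epsilon_\beta$, $\sqrt n\,\epsilon_\gamma\epsilon_\beta$ and $\mathbb E_Q[m(Z,\hat\gamma-\gamma)^2]$ all tend to zero. Then*
$$\hat\chi_0-\chi=(\mathbb Q_n-Q)\,m(Z,\gamma)-\mathbb P_n[\alpha(Z)\rho(Y,\gamma(Z))]+o_P(n^{-1/2}). \tag{5}$$

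The proof is in Appendix B. Expansion (5) has the usual influence function, so the added robustness costs no asymptotic variance.

Taking $\hat\beta(z,s)=\hat\alpha(z)$ and $h=0$ recovers the standard debiased estimator. If $R'$ is Lipschitz, then $|\hat\alpha-\beta(\cdot,\hat\gamma)|\lesssim|\hat\alpha-\alpha|+|\hat\gamma-\gamma|$, and (4) gives the known bound $\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma^2$. The squared term is therefore the error made by using a tangent in place of a secant.

### 4.1 Learning the secant representer without the regression

**Lemma 4.1 (Coercivity).** *Under Assumption 4.1, fix $z$. If $g$ is bounded on $I$ and $gR$ is Lipschitz, then*
$$\int_I g\,(gR)'\,ds\ \ge\ \frac c2\int_I g^2\,ds .$$
*Consequently, every bounded $b$ for which $bR$ is Lipschitz in $s$ satisfies*
$$\|b-\beta\|_{2,2}\le\frac2c\,\Delta(b),\qquad \Delta(b):=\|(bR)'-\nu\|_{2,2}. \tag{6}$$

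When $R$ is linear in $s$, (6) is Hardy's inequality.

For $b$ and $g$ Lipschitz in $s$, with $\bar g\in\mathcal H$, define the statistic
$$\Psi_n(b,g)=\mathbb P_n\Big[\int_I g\,b'\,\rho(Y,s)\,ds+\int_{(0,1]}g\,b\ d_s\rho(Y,s)\Big]-\mathbb Q_n[m(Z,\bar g)].$$
For quantiles the Stieltjes integral equals $g(Z,Y)\,b(Z,Y)\,\mathbf 1\{0<Y\le1\}$. Computing $\Psi_n$ thus needs neither a quantile estimate nor a density estimate. Since $\mathbb E[d_s\rho\mid Z]=R'\,ds$, its mean is
$$\Psi(b,g)=\mathbb E\int_I g\,\{(bR)'-\nu\}\,ds. \tag{7}$$

**Theorem 4.2 (Oracle inequality).** *Under Assumption 4.1, let $\mathcal B$ be a finite class of functions that are bounded by $B$ and $B$-Lipschitz in $s$. Suppose that all $b,\tilde b\in\mathcal B$ satisfy*
$$\bar b\in\mathcal H,\qquad |m(\cdot,\bar b)|\le B,\qquad \mathbb E_Q\big[m\big(Z,\overline{b-\tilde b}\big)^2\big]\le B\,\|b-\tilde b\|_{2,2}^2 .$$
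*Define*
$$\hat\beta\in\arg\min_{b\in\mathcal B}\ \max_{\tilde b\in\mathcal B}\ \Psi_n\Big(\frac{b+\tilde b}2,\ b-\tilde b\Big).$$
*Then, with probability at least $1-\delta$,*
$$\|\hat\beta-\beta\|_{2,2}^2\lesssim\min_{b\in\mathcal B}\Delta(b)^2+\frac{\log(2|\mathcal B|/\delta)}n .$$

Both results are proved in Appendix C. If $\beta$ is Lipschitz in $s$, then (2) gives
$$\Delta(b)\le C\big(\|b-\beta\|_{2,2}+\|b'-\beta'\|_{2,2}\big). \tag{8}$$
The guarantee therefore does not involve the complexity of $\gamma$. By contrast, the Riesz regression for $\alpha$ in Chernozhukov et al. (2021) takes $\hat\gamma$ as an input when the score is not affine.

## 5 A general framework for comparing black boxes

### 5.1 Rich scores and anchors

Let $\mu$ be a finite measure on the outcome space $\mathcal Y$.

**Definition 5.1 (Rich score).** A score is *rich of order $r\ge1$* if there is a bounded linear map $S:W^{r,\infty}\to L^\infty(\mu)$, preserving joint measurability in a parameter, such that
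$$\int S\phi\,d\mu=0,\qquad \int\rho(y,s)\,S\phi(y)\,d\mu(y)=\phi(s)\quad(s\in I).$$

Adding $S\phi$ to a conditional density thus adds $\phi$ to $R$.

**Proposition 5.1.** *With $\mu$ equal to Lebesgue measure, the following scores are rich.*

| Regression | $\rho(y,s)$ | $\mathcal Y$ | Order |
|---|---|---|---|
| Quantile | $\mathbf 1\{y\le s\}-\tau$ | $[-1,2]$ | 1 |
| Expectile, $\tau\ne1/2$ | $\tau(s-y)+(1-2\tau)(s-y)_+$ | $[-1,2]$ | 2 |
| Huber | $\max\{-\kappa,\min(\kappa,s-y)\}$ | $[-1-\kappa,2+\kappa]$ | 2 |

The proof is in Appendix D. Following Jin and Syrgkanis, we center the uncertainty set at the nuisances $(\hat\gamma,\hat\beta)$ of an anchor pair $(\hat P,\hat Q)$.

**Assumption 5.1 (Anchor).** The score is rich of order $r$, the anchor satisfies Assumption 4.1, and:

1. The conditional density satisfies $\hat f\ge c$. Moreover, $2c\le\hat R'\le C/2$, $\hat\gamma\in[2c,1-2c]$, $|m(\cdot,\hat\gamma)|\le C$ and $\|\hat u(z,\cdot)\|_{W^{r,\infty}}\le C$.
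2. Some component $Z_1$ of $Z$ has a nonatomic law, and $\mathcal H$ is closed under multiplication by bounded functions of $Z_1$.
3. Some $\omega\in\mathcal H$ satisfies $|\omega|\le1$ and $\mathbb E[\nu\omega]\ge c$.

For the three scores above, $\hat u$ is bounded in $W^{r,\infty}$ whenever $\hat f$ is uniformly Lipschitz in $y$. This follows from
$$u(z,s)=\int_0^1R'\big(z,\gamma(z)+t(s-\gamma(z))\big)\,dt. \tag{9}$$

**Proposition 5.2 (Variation independence).** *Under Assumption 5.1 there is $c_0>0$ with the following property. Let $\gamma\in\mathcal H$ and a measurable $u$ satisfy*
$$\sup_z|\gamma(z)-\hat\gamma(z)|\le c_0,\qquad \sup_z\|u(z,\cdot)-\hat u(z,\cdot)\|_{W^{r,\infty}}\le c_0 .$$
*Then some pair satisfying Assumption 4.1 has nuisances $\gamma$ and $\beta=\nu/u$.*

*Proof.* Keep both covariate laws, and hence $\nu$. The function $\phi=(s-\gamma)u-\hat R$ has $W^{r,\infty}$ norm $O(c_0)$. For small $c_0$, the function $\hat f+S\phi$ is a conditional density. Its mean score is $(s-\gamma)u$, whose derivative lies in $[c,C]$. ∎

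Let $\mathcal C_p(\epsilon_\gamma,\epsilon_\beta)$ be the set of pairs that satisfy Assumption 4.1, $\|\gamma-\hat\gamma\|\le\epsilon_\gamma$ and $\|\beta-\hat\beta\|_{2,p}\le\epsilon_\beta$.

### 5.2 Arbitrary second nuisances

For the converse we use the treatment contrast of Example 1.1, with $X$ uniform and a general score. A *slice* $\theta$ is a conditional density of $(D,Y)$ given $X=x$.

Let $\Theta$ be the set of slices that are bounded away from $0$ and $\infty$, have $R'$ Lipschitz, and satisfy the bounds on $R'$, $\gamma$ and $\nu$ in Assumption 4.1 strictly. We take $c$ small and $C$ large, so that $\Theta$ is nonempty. Write $\gamma_d^\theta$, $\alpha_d^\theta$ and $\beta_d^\theta(s)$ for the nuisances in arm $d$. For $\theta,\tilde\theta\in\Theta$, the slice
$$\theta_t:=\theta+t(\theta-\tilde\theta)$$
lies in $\Theta$ for all small $t>0$.

**Definition 5.2.** A *second nuisance* is a map $\eta$ from $\Theta$ to a metric space such that $\mathrm{dist}(\eta(\theta_t),\eta(\theta))=O(t)$ as $t\downarrow0$, for all $\theta,\tilde\theta$. Let $\mathcal C_\eta(\theta;\epsilon_\gamma,\epsilon_\eta)$ consist of the laws with slices $\theta(x)\in\Theta$ such that
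$$\|\gamma-\gamma^\theta\|\le\epsilon_\gamma,\qquad \mathbb E\big[\mathrm{dist}(\eta(\theta(X)),\eta(\theta))^2\big]\le\epsilon_\eta^2 .$$

- The map $\eta$ is *doubly robust* if, for every $\theta$, there is a function $\psi$ with $\psi(0+)=0$ such that $\limsup_n\mathfrak M(\mathcal C_\eta(\theta;\epsilon_\gamma,\epsilon_\eta))\le\psi(\epsilon_\gamma)\,\epsilon_\eta$ for all $\epsilon_\gamma,\epsilon_\eta\in(0,1]$.
- The map $\eta$ is *variation independent* if, for every $\theta$, the set
$$J(\theta):=\{\gamma_1^{\tilde\theta}:\ \eta(\tilde\theta)=\eta(\theta),\ \gamma_0^{\tilde\theta}=\gamma_0^\theta\}$$
contains an open interval.

Both notions are weaker than the usual ones, which strengthens the negative results. By (9), $\alpha$ is a second nuisance, and so is $\beta$ with the supremum metric. For quantiles, $\beta$ has both properties, by Theorem 4.1 and the proof of Proposition 5.2.

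## 6 Optimality of secant debiasing: the general case

### 6.1 Main lower bounds

**Theorem 6.1 (Sharp rate).** *Suppose that Assumption 5.1 holds, $n^{-1/2}\le\epsilon_\gamma\le1$ and $0\le\epsilon_\beta\le1$. Then*
$$\mathfrak M\big(\mathcal C_\infty(\epsilon_\gamma,\epsilon_\beta)\big)\asymp\epsilon_\gamma\epsilon_\beta+n^{-1/2}.$$
*If $r=1$, as for quantiles, then for every $2\le p\le\infty$,*
$$\mathfrak M\big(\mathcal C_p(\epsilon_\gamma,\epsilon_\beta)\big)\asymp\min\{\epsilon_\gamma^{1-1/p}\epsilon_\beta,\ \epsilon_\gamma\}+n^{-1/2}.$$

The case $p=2$ shows that, for quantiles, $\hat\chi_h$ makes optimal use of the guarantee in Theorem 4.2.

**Theorem 6.2 (The secant representer is forced).** *Let $\eta$ be a second nuisance.*

*(a) Suppose that $\theta$ and $\tilde\theta$ have the same $\eta$ and the same $\gamma_0$, that $\gamma_1^\theta\ne\gamma_1^{\tilde\theta}$, and that $\beta_1^{\tilde\theta}(\gamma_1^\theta)\ne\alpha_1^\theta$. Then there is $c_*>0$ such that, for all $n$ and all $\epsilon_\gamma,\epsilon_\eta\in(0,1]$,*
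$$\mathfrak M\big(\mathcal C_\eta(\theta;\epsilon_\gamma,\epsilon_\eta)\big)\ge c_*\min\{\epsilon_\gamma^2,\epsilon_\eta\}.$$

*(b) If $\eta$ is doubly robust, then all slices with the same $\eta$ and $\gamma_0$ as $\theta$ have the same function $\beta_1$ on every open interval contained in $J(\theta)$.*

### 6.2 Proof overview

Both proofs write the anchor as a mixture of two laws and assign the two laws at random to many small covariate cells. The sample cannot distinguish the result from the anchor.

For Theorem 6.1, we shift the root of $R$ by about $\pm v$ and multiply its secant slope by $1\pm a$. The mean scores average to $\hat R$, while the average root moves by order $av$. For finite $p$, we confine the change of slope to a neighborhood of the root whose width is of order $v$.

For Theorem 6.2, we place the distant slice $\tilde\theta$ on a fraction $\lambda$ of the cells and compensate slightly on the others. This costs order $\sqrt\lambda$ in $\gamma$ but only order $\lambda$ in $\eta$. The target moves by order $\lambda$ unless the secant of $\tilde\theta$ equals the tangent of $\theta$. Details are in Appendices E and F.

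## 7 Instantiating the bounds

The corollaries in this section are proved in Appendix G.

### 7.1 Linear working models

**Corollary 7.1 (Model double robustness).** *Fix a pair satisfying Assumption 4.1. Let $\phi_1,\dots,\phi_\ell$ be bounded, uniformly Lipschitz in $s$ and linearly independent in $\|\cdot\|_{2,2}$. Suppose that $\bar\phi_j\in\mathcal H$ and that each $m(\cdot,\bar\phi_j)$ is bounded. On a separate sample, let $\hat\beta$ be the element of their span that solves*
$$\Psi_n(\hat\beta,\phi_j)=0,\qquad j=1,\dots,\ell .$$
*Then $\hat\chi_0-\chi=O_P(n^{-1/2})$ if either*

1. *$\beta$ lies in the span, with no condition on the accuracy of $\hat\gamma$; or*
2. *$\|\hat\gamma-\gamma\|=O_P(n^{-1/2})$, with no condition on $\beta$.*

*In the first case, expansion (5) holds as soon as $\|\hat\gamma-\gamma\|$ and $\mathbb E_Q[m(Z,\hat\gamma-\gamma)^2]$ tend to zero in probability, at any rate.*

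### 7.2 Average conditional quantile effect

**Corollary 7.2 (Below the $n^{-1/4}$ threshold).** *In the setting of Section 3, suppose that Assumption 4.1 holds. Suppose also that each map $(x,s)\mapsto\beta(x,d,s)$ lies in a given Hölder ball of order $q>1$. Given $\hat\gamma$ with $\|\hat\gamma-\gamma\|\le\epsilon_\gamma\le1$, there is an estimator with error*
$$O_P\Big(n^{-1/2}+\epsilon_\gamma^{1/2}\,n^{-(q-1)/(2q+K-1)}\Big).$$

The error is $O_P(n^{-1/2})$ once $\epsilon_\gamma\le n^{-(K+1)/(2q+K-1)}$. Any polynomial rate for the quantile regression therefore suffices when $\beta$ is smooth enough. Proposition 3.1 shows that smoothness of $\beta$ does not force any smoothness on $\gamma$. By Theorem 3.1(a), even exact knowledge of $\alpha$ cannot have this effect.

**Corollary 7.3 (Infinite dimension is necessary).** *For the quantile score, no second nuisance that takes values in some $\mathbb R^\ell$, and is continuous for the supremum distance between slices, is both variation independent and doubly robust.*

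### 7.3 Expected derivative of conditional quantiles

In Example 1.2, let $X\in[0,1]^K$ with $K\ge2$, and let its density $p_X$ be bounded away from zero. Suppose that $wp_X$ is not almost everywhere zero, is uniformly Lipschitz in $x_1$, and vanishes at $x_1\in\{0,1\}$. Let $\mathcal H$ be the bounded functions that are uniformly Lipschitz in $x_1$. Integration by parts gives $\nu=-\partial_{x_1}(wp_X)/p_X$.

Take $Z_1=(X_2,\dots,X_K)$, and let $\omega$ be a small positive multiple of $\int_0^{x_1}w$. Then $\mathbb E[\nu\omega]$ is a positive multiple of $\mathbb E[w^2]$, so parts 2 and 3 of Assumption 5.1 hold for small $c$. By Theorem 6.1, the rate at every anchor satisfying the rest of that assumption is $\epsilon_\gamma\epsilon_\beta+n^{-1/2}$.

### 7.4 Log-odds difference and other links

**Corollary 7.4 (Impossibility).** *Let $Y$ be bounded and $\rho(y,s)=\Lambda(s)-y$, with $\Lambda$ smooth and $\Lambda'>0$. Suppose that $\Lambda$ is not a ratio of two affine functions on any interval. Then no second nuisance is both variation independent and doubly robust.*

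This covers the logit, probit and log links. For example, the average log ratio of conditional means admits no such nuisance. The average log ratio of conditional medians does, because it is Example 1.1 applied to $\log Y$.

## 8 Conclusion

The squared term in the non-affine rate has two different sources. For log odds, no variation independent black box restores double robustness. For quantile, expectile and Huber regression, the secant representer does, and it can be learned without the regression.

The guarantees based on $\alpha$ and on $\beta$ use different information. In a location model with a fixed non-uniform noise law, $\alpha$ can be simple while $\beta$ inherits the roughness of $\gamma$. In the models of Proposition 3.1 the reverse can occur. We do not claim that the learning rate for $\beta$ in Corollary 7.2 is optimal, and we have not treated vector-valued regressions.

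# Appendix

## A The mixture bound

**Lemma A.1.** *Let $P_0=\lambda P_1+(1-\lambda)P_2$, where $0<\lambda<1$ and the three laws have the same nonatomic $Z_1$-marginal. For a measurable set $A$, let $P_A$ have this marginal and follow the conditional law of $P_1$ when $Z_1\in A$ and that of $P_2$ otherwise. Suppose that:*

1. *the target sample has the same law in all cases;*
2. *the class $\mathcal C$ contains $P_0$ and every $P_A$ with $P_0(Z_1\in A)\le2\lambda$;*
3. *$\chi(P_A)=\mathbb E[G_1\mathbf 1_A+G_2\mathbf 1_{A^c}]$ for bounded functions $G_1,G_2$ of $Z_1$.*

*Put $\bar\chi=\lambda\,\mathbb EG_1+(1-\lambda)\,\mathbb EG_2$. Then $\mathfrak M(\mathcal C)\ge|\bar\chi-\chi(P_0)|/2$ for every $n$.*

*Proof.* Partition the range of $Z_1$ into $M$ cells of equal probability. Include each cell in $A$ independently with probability $\lambda$.

Conditionally on training values of $Z_1$ that lie in distinct cells, the sample has the same law under this prior as under $P_0$. The total variation distance between the two experiments is therefore at most $n^2/M$. By Chebyshev's inequality, $P_0(Z_1\in A)\to\lambda$ and $\chi(P_A)\to\bar\chi$ in prior probability as $M\to\infty$.

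Suppose that an estimator has error at most $t<|\bar\chi-\chi(P_0)|/2$ with probability at least $1-\xi$ throughout $\mathcal C$. The event $\{|\hat\chi-\chi(P_0)|\le t\}$ then has probability at least $1-\xi$ under $P_0$, and at most $\xi+o(1)$ under the mixture. Letting $M\to\infty$ contradicts $\xi<1/2$. ∎

## B Proof of Theorem 4.1

**Bias.** We have $\beta R=\nu\cdot(s-\gamma)$ and $\mathrm{Av}_h\{s\}=\hat\gamma$. Hence
$$\mathbb E_Q[m(Z,\hat\gamma)]-\chi=\mathbb E[\nu(\hat\gamma-\gamma)]=\mathbb E[\mathrm{Av}_h\{\beta R\}].$$
Subtracting $\mathbb E[\mathrm{Av}_h\{\hat\beta R\}]$ and using $R=u\cdot(s-\gamma)$ gives (4).

**Risk.** On the averaging interval, $|\gamma-s|\le h+|\hat\gamma-\gamma|$. By Hölder's inequality,
$$\mathrm{Av}_h|\hat\beta-\beta|\le(2h)^{-1/p}\,\|(\hat\beta-\beta)(Z,\cdot)\|_{L^p(I)}.$$
For $p=\infty$ and $h=0$ this holds with factor $1$. Indeed, $\hat\beta-\beta$ is continuous away from the root, and its value at the root is a limit of nearby values. The left side is also at most $B+C/c$.

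By Cauchy–Schwarz, the bias is $\lesssim\min\{\epsilon_\gamma^{1-1/p}\epsilon_\beta,\epsilon_\gamma\}$. Both empirical averages have bounded summands, so the standard deviation is $\lesssim n^{-1/2}$. This proves (b).

**Expansion.** Under the conditions of (c), the bias is $o(n^{-1/2})$. Monotonicity of $\rho$ gives
$$\mathbb E\big[(\rho(Y,\hat\gamma)-\rho(Y,\gamma))^2\big]\le2C\,\mathbb E|R(Z,\hat\gamma)|\le2C^2\epsilon_\gamma .$$
Also $\|\hat\beta(\cdot,\hat\gamma)-\alpha\|\le B\epsilon_\gamma+\epsilon_\beta$. The summands of $\hat\chi_0$ therefore converge in $L^2$ to those in (5). Chebyshev's inequality applied to the centered differences completes the proof. ∎

## C Proofs of Lemma 4.1 and Theorem 4.2

**Coercivity.** Put $G=gR$. Away from the root, $g^2R=G^2/R$ is locally Lipschitz, with the bounded derivative $2gG'-g^2R'$. It is continuous at the root because $g$ is bounded. It is therefore Lipschitz on $I$, and integrating its derivative gives
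$$\int_I g\,(gR)'=\frac12\int_I g^2R'+\frac12\,g(1)^2R(1)-\frac12\,g(0)^2R(0).$$
Since $R(0)<0<R(1)$ and $R'\ge c$, the first claim follows.

Now take $g=b-\beta$. Then $gR=bR-\nu\cdot(s-\gamma)$ is Lipschitz, with derivative $(bR)'-\nu$. Taking expectations and applying Cauchy–Schwarz proves (6). ∎

**Oracle inequality.** Put $T_n(b,\tilde b)=\Psi_n((b+\tilde b)/2,\,b-\tilde b)$. This is antisymmetric, because $\Psi_n$ is linear in its second argument. Let $b^*$ minimize $\Delta$ over $\mathcal B$, and write
$$\Delta_*=\Delta(b^*),\qquad \zeta=\log(2|\mathcal B|/\delta)/n .$$

Fix $b\in\mathcal B$ and let $g=b-b^*$. By (7) and Lemma 4.1,
$$\mathbb E\,T_n(b,b^*)=\Psi(b^*,g)+\frac12\,\mathbb E\int_I g\,(gR)'\ \ge\ \frac c4\|g\|_{2,2}^2-\Delta_*\|g\|_{2,2}.$$

The training summand of $T_n(b,b^*)$ is at most $BC\int|g|\,ds+B\int|g|\,d_s\rho$ in absolute value. The measure $d_s\rho$ has mass at most $2C$. The summand is therefore bounded, and
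$$\mathbb E\Big(\int|g|\,d_s\rho\Big)^2\le2C\,\mathbb E\int_I g^2R'\,ds\le2C^2\|g\|_{2,2}^2 .$$
So its second moment is $\lesssim\|g\|_{2,2}^2$. The target summand has the same two properties by assumption.

Apply Bernstein's inequality to both averages and take a union bound over $\mathcal B$. With probability at least $1-\delta$, every $b\in\mathcal B$ satisfies
$$T_n(b,b^*)\ \ge\ \mathbb E\,T_n(b,b^*)-C_1\big(\|g\|_{2,2}\sqrt\zeta+\zeta\big)\ \ge\ \frac c8\|b-b^*\|_{2,2}^2-C_2(\Delta_*^2+\zeta). \tag{10}$$

On this event, antisymmetry gives $\max_{\tilde b}T_n(b^*,\tilde b)\le C_2(\Delta_*^2+\zeta)$. By the definition of $\hat\beta$, the same bound holds for $T_n(\hat\beta,b^*)$. Inserting $b=\hat\beta$ in (10) yields $\|\hat\beta-b^*\|_{2,2}^2\lesssim\Delta_*^2+\zeta$. Finally, (6) gives $\|b^*-\beta\|_{2,2}\le2\Delta_*/c$. ∎

## D Proof of Proposition 5.1

**Quantile.** Let $S\phi$ equal $\phi(0)$ on $[-1,0)$, $\phi'$ on $I$, and $-\phi(1)$ on $(1,2]$. Its total integral is zero, and its integral over $[-1,s]$ is $\phi(s)$.

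For the other two scores, define
$$Tg=\Big(\int\rho(y,\cdot)\,g(y)\,dy,\ \int g(y)\,dy\Big).$$
We first construct $g_0$, bounded and linear in $\phi$, such that the first component of $Tg_0$ has second derivative $\phi''$. Then $Tg_0-(\phi,0)$ lies in the three-dimensional space $V=\{\text{affine functions}\}\times\mathbb R$. It remains to find three bounded functions whose images span $V$. Subtracting the appropriate combination of them from $g_0$ defines $S\phi$.

**Expectile.** The second derivative in question is $(1-2\tau)g(s)$, so take $g_0=\phi''\mathbf 1_I/(1-2\tau)$. The functions $\mathbf 1_{[-1,0)}$, $\mathbf 1_{(1,2]}$ and $(y-\tfrac32)\mathbf 1_{(1,2]}$ have images
$$\big((1-\tau)(s+\tfrac12),\,1\big),\qquad\big(\tau(s-\tfrac32),\,1\big),\qquad\big(-\tau/12,\,0\big).$$
These span $V$ because $\tau\ne1/2$.

**Huber.** The second derivative is $g(s+\kappa)-g(s-\kappa)$. Extend $\phi''$ by zero outside $I$, and take
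$$g_0(y)=\sum_{j\ge0}\phi''\big(y-(2j+1)\kappa\big).$$
The sum has boundedly many nonzero terms, and $g_0(s+\kappa)-g_0(s-\kappa)$ telescopes to $\phi''(s)$. The indicators of $[-1-\kappa,-\kappa)$ and $(1+\kappa,2+\kappa]$ have images $(\kappa,1)$ and $(-\kappa,1)$. The first component of $T\mathbf 1_{\mathcal Y}$ is affine with slope $2\kappa$. These three images span $V$.

All of the formulas preserve joint measurability. ∎

## E Proofs of Theorems 6.1 and 3.1

The upper bounds in Theorem 6.1 follow from Theorem 4.1 and Markov's inequality. For the lower bounds we keep both covariate laws of the anchor, so $\nu$ is fixed.

**The alternatives.** For a small constant $c_1\le1/2$, put
$$v=c_1\epsilon_\gamma,\qquad a=c_1\min\{1,\ \epsilon_\beta\,\epsilon_\gamma^{-1/p}\}.$$
Let $h=2v$ if $p<\infty$, and $h=1$ if $p=\infty$. Write $t=s-\hat\gamma(z)$, and let $[t]_h$ be $t$ clipped to $[-h,h]$. Define
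$$\phi=\hat u\cdot\big(a[t]_h-v\,\omega(z)\big),\qquad f_\sigma=\hat f+\sigma S\phi,\qquad\sigma=\pm1 .$$

If $p<\infty$, then $r=1$ and the clipping is 1-Lipschitz. If $p=\infty$, then $[t]_h=t$ for all $s\in I$. In both cases $\|\phi(z,\cdot)\|_{W^{r,\infty}}\lesssim a+v$. For small $c_1$, each $f_\sigma$ is therefore a conditional density, and its mean score
$$R_\sigma=\hat u\cdot\big(t+\sigma a[t]_h-\sigma v\omega\big)$$
satisfies $c\le R_\sigma'\le C$. Clearly $(f_++f_-)/2=\hat f$.

**Nuisance constraints.** The root of $R_\sigma$ is $\hat\gamma+t_\sigma$, where
$$t_\sigma=\frac{\sigma v\,\omega}{1+\sigma a},\qquad|t_\sigma|\le2v\le h.$$
For small $c_1$ this root lies in $[c,1-c]$ and within $\epsilon_\gamma$ of $\hat\gamma$. The secant slope is
$$u_\sigma=\hat u\cdot\Big(1+\sigma a\,\frac{[t]_h-[t_\sigma]_h}{t-t_\sigma}\Big).$$
It follows that $|\beta_\sigma-\hat\beta|\lesssim a\min\{1,\,2h/|t-t_\sigma|\}$. For $2\le p<\infty$ we have $\int_{\mathbb R}\min\{1,2h/|t|\}^p\,dt\le8h$. Hence, for all $2\le p\le\infty$ and every $z$,
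$$\|(\beta_\sigma-\hat\beta)(z,\cdot)\|_{L^p(I)}\lesssim a\,h^{1/p}\le c_1\epsilon_\beta .$$

These bounds hold pointwise in $z$. If $\sigma$ is any measurable function of $Z_1$, the root lies in $\mathcal H$ by Assumption 5.1(2). For small $c_1$, every such assignment of signs thus gives a member of $\mathcal C_p(\epsilon_\gamma,\epsilon_\beta)$.

**Separation.** We have $(t_++t_-)/2=-av\omega/(1-a^2)$. Apply Lemma A.1 with $\lambda=1/2$ and $G_\sigma=\mathbb E[\nu\,(\hat\gamma+t_\sigma)\mid Z_1]$. This gives
$$\mathfrak M\ \ge\ \frac{av\,\mathbb E[\nu\omega]}{2(1-a^2)}\ \gtrsim\ \min\{\epsilon_\gamma^{1-1/p}\epsilon_\beta,\ \epsilon_\gamma\}.$$

**The parametric term.** Now take $a=0$, $\sigma\equiv1$ and $v=c_2n^{-1/2}$. This alternative has $\beta=\hat\beta$, lies in the class for small $c_2$, and changes $\chi$ by at least $cv$.

Since $\hat f\ge c$, its $\chi^2$ divergence from the anchor is $O(v^2)$ per observation. For small $c_2$, the total variation distance between the two experiments is below $1-2\xi$. The testing argument of Lemma A.1 gives $\mathfrak M\gtrsim n^{-1/2}$. Taking the larger of the two lower bounds proves Theorem 6.1. ∎

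**Proof of Theorem 3.1.** The anchor (3) satisfies Assumption 5.1 with $r=1$, $Z_1=X$, $\omega=d$ and $\mathcal H$ the space of all bounded functions. Part (b) follows from Theorem 6.1.

For (a), let $v=c_1\epsilon_\gamma$ and $t_\sigma=\sigma v+\log\cosh v$. Let $P_\sigma$ have the form (3) with $\hat\gamma+d\,t_\sigma$ in place of $\hat\gamma$. Since $(e^{-t_+}+e^{-t_-})/2=1$, the two laws average to the anchor. Each has density $k$ at its quantile, so $\alpha=\hat\alpha$ for every assignment of signs. Lemma A.1 gives $\mathfrak M\ge\frac12\log\cosh v\gtrsim\epsilon_\gamma^2$. ∎

## F Proof of Theorem 6.2

**Part (a).** Put $N_d^\theta(s)=\int\rho(y,s)\,\theta(d,y)\,d\mu(y)$, which is linear in $\theta$ and has root $\gamma_d^\theta$. Write $s_0=\gamma_1^\theta$ and $s_1=\gamma_1^{\tilde\theta}$. By definition,
$$\alpha_1^\theta=\frac1{(N_1^\theta)'(s_0)},\qquad \beta_1^{\tilde\theta}(s_0)=\frac{s_0-s_1}{N_1^{\tilde\theta}(s_0)}.$$

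For small $\lambda>0$ let $t=\lambda/(1-\lambda)$, so that $\theta=\lambda\tilde\theta+(1-\lambda)\theta_t$. All three slices have the same $\gamma_0$. In arm 1, the root for $\theta_t$ solves $(1+t)N_1^\theta(s)=t\,N_1^{\tilde\theta}(s)$. By the implicit function theorem,
$$\gamma_1^{\theta_t}=s_0+t\,\alpha_1^\theta\,N_1^{\tilde\theta}(s_0)+o(t).$$
The separation in Lemma A.1 is therefore
$$\lambda s_1+(1-\lambda)\gamma_1^{\theta_t}-s_0=\lambda\,N_1^{\tilde\theta}(s_0)\,\big\{\alpha_1^\theta-\beta_1^{\tilde\theta}(s_0)\big\}+o(\lambda).$$
The coefficient of $\lambda$ is nonzero by the hypotheses.

Consider a law that uses $\tilde\theta$ on a set of probability at most $2\lambda$ and $\theta_t$ elsewhere. Its squared $\gamma$-error is $O(\lambda)$. Because $\eta(\tilde\theta)=\eta(\theta)$, its $\eta$-error is $O(\lambda)$. Taking $\lambda$ to be a small multiple of $\min\{\epsilon_\gamma^2,\epsilon_\eta\}$ and applying Lemma A.1 proves (a).

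**Part (b).** With $\epsilon_\eta=\epsilon_\gamma^2\to0$, the conclusion of (a) contradicts double robustness. So the hypotheses of (a) never hold.

Let $\theta^{(1)}$ and $\theta^{(2)}$ have the same $\eta$ and $\gamma_0$ as $\theta$, and let $s\in J(\theta)$ differ from their two roots in arm 1. Choose a slice $\theta^{(0)}$ with the same $\eta$ and $\gamma_0$ and with $\gamma_1^{\theta^{(0)}}=s$. Then
$$\beta_1^{\theta^{(1)}}(s)=\alpha_1^{\theta^{(0)}}=\beta_1^{\theta^{(2)}}(s).$$
On an open interval, continuity extends this equality to the two excluded points. ∎

## G Proofs for Section 7

**Corollary 7.1.** By (7), the population matrix of the linear system has entries $\mathbb E\int\phi_j(\phi_iR)'$. Its symmetric part is positive definite by Lemma 4.1, so it is invertible whether or not the working model is correct.

The empirical coefficients of the system converge at rate $n^{-1/2}$. Hence $\hat\beta$ exists with probability tending to one, and its coefficient vector is within $O_P(n^{-1/2})$ of the population solution. In particular, $\hat\beta$ is bounded and Lipschitz in $s$, with a fixed constant, with probability tending to one.

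If $\beta$ lies in the span, it is the population solution by (2). Thus $\|\hat\beta-\beta\|_{2,\infty}$ is $O_P(n^{-1/2})$ in the first case and $O_P(1)$ in the second. Apply Theorem 4.1 conditionally on the fitted nuisances. ∎

**Corollary 7.2.** Let $\mathcal B$ be a minimal $\varepsilon^q$-net of the Hölder class in the supremum norm, with centers in the class. Then $\log|\mathcal B|\lesssim\varepsilon^{-(K+1)}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The conditions on $m$ in Theorem 4.2 follow from overlap.

On a Hölder ball of order $q$, the Landau–Kolmogorov inequality gives $\|g'\|_\infty\lesssim\|g\|_\infty^{1-1/q}$. By (8), $\min_b\Delta(b)\lesssim\varepsilon^{q-1}$. With $\varepsilon=n^{-1/(2q+K-1)}$, Theorem 4.2 applied to half of the data gives $\|\hat\beta-\beta\|_{2,2}=O_P(\varepsilon^{q-1})$. Apply Theorem 4.1(b) with $p=2$ to the other half. ∎

**Corollary 7.3.** Use Proposition 3.1 with propensity $1/2$ and both quantiles equal to $1/2$. Take $u=k$ in arm 0 and
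$$u_a(s)=k+\sum_{j=0}^{\ell}a_js^j$$
in arm 1, where $a$ ranges over a small sphere centered at the origin of $\mathbb R^{\ell+1}$. This gives a continuous family of slices in $\Theta$.

By the Borsuk–Ulam theorem, $\eta$ takes the same value at some antipodal pair $a$ and $-a$. If $\eta$ had both properties, Theorem 6.2(b) would give $2/u_a=2/u_{-a}$ on an interval. This forces $a=0$, a contradiction. ∎

**Corollary 7.4.** Suppose that $\eta$ has both properties. Choose two slices with the same $\eta$ and $\gamma_0$ whose arm-1 roots $t\ne\tilde t$ lie in an open interval contained in $J(\theta)$. Let $\pi$ and $\tilde\pi$ be their propensities. By Theorem 6.2(b), on that interval
$$\tilde\pi\,(s-t)\,\{\Lambda(s)-\Lambda(\tilde t)\}=\pi\,(s-\tilde t)\,\{\Lambda(s)-\Lambda(t)\}.$$
After collecting terms, the coefficient of $\Lambda(s)$ is the affine function $\tilde\pi(s-t)-\pi(s-\tilde t)$, which is nonzero at $s=t$. The remaining terms are affine in $s$. Hence $\Lambda$ is a ratio of affine functions near $t$, a contradiction. ∎
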